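\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf The maximal penalty in piecewise autoregression\\ for integer-valued time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: Breaks in a count autoregression can be estimated by penalized Poisson quasi-likelihood. On a compact parameter set, missing a break costs an amount of order $n$, so no penalty $o(n)$ is too large. We allow each segment to be fitted by any stationary linear autoregression with non-increasing coefficients. A change in the coefficients is then still worth order $n$, but a change in the intercept is worth only $\Gamma\sqrt n$. The constant $\Gamma$ is an explicit Modica--Mortola energy, whose minimizer is the limit shape of the fitted coefficients. Penalties between $n^{1/4+\eta}$ and $o(\sqrt n)$ recover all the breaks, and penalties strictly between the orders $\sqrt n$ and $n$ recover exactly the changes in the coefficients. For independent counts with tail index in $(1,2)$ and one break, no penalty, deterministic or data-driven, selects the right number of segments. This last result holds even for INGARCH(1,1) fits.

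\medskip
\noindent{\em Keywords:} Multiple change-points, Poisson quasi-likelihood, maximal penalty, INARCH($\infty$), spurious persistence, shape constraint, infinite variance.

\section{Introduction}

Let the counts $Y_1,\dots,Y_n$ consist of $K^*$ consecutive stretches of stationary processes $(Y_{t,j})_{t\in\Z}$ with conditional means
\begin{equation}\label{model}
\lambda_{t,j}=\E(Y_{t,j}|\F_{t-1})=\omega_j+\sum_{k\ge1}\phi_{k,j}Y_{t-k,j},\qquad j=1,\dots,K^*.
\end{equation}
We call $\omega_j$ the intercept and $\phi_j=(\phi_{k,j})_{k\geq1}$ the kernel of the $j$th regime. Diop and Kengne (2019) estimate the breaks by minimizing a Poisson quasi-likelihood contrast plus a penalty $\kappa_n$ per segment. Their parameter set is compact, with fitted means bounded away from $0$ and persistence bounded away from $1$. A segmentation that misses a break then loses an amount of order $n$. Bardet \textit{et al.} (2012) use the same mechanism for real-valued series, and in both works the delicate conditions on $\kappa_n$ are lower bounds.

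Diop and Kengne describe by three regimes a series of transaction counts that Ahmad and Francq (2016) had described by one stationary model with more lags. This raises a question. {\em How much is a break worth when its competitor is a stationary autoregression with arbitrarily long memory, and how large may the penalty then be?} We answer it for fits that range over all positive intercepts and all non-increasing kernels of sum less than one. This class contains the whole stationarity region of the INARCH(1) and INGARCH(1,1) models, as well as the power-law INARCH($\infty$) model of Diop and Kengne. The answer has three parts.

\medskip
(i) \textbf{The cost of absorbing a break.} A moving average of length $m$ follows a shift in level with a delay of order $m$, and adds noise of total size $n/m$. This trade-off is familiar in forecasting: Giraitis \textit{et al.} (2013) tune the bandwidth of prescribed weights under squared loss. It is also known that neglected breaks inflate the fitted persistence of GARCH models; see Lamoureux and Lastrapes (1990), Mikosch and St\u{a}ric\u{a} (2004) and Hillebrand (2005). These works suggest an upper bound of order $\sqrt n$ for the cost. We prove a matching lower bound over an infinite-dimensional class, with the exact constant, for dependent regimes with unknown conditional laws. The shape of the best weights is part of the result. It solves a nonlinear differential equation and is in general not exponential.

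\medskip
(ii) \textbf{What the penalized contrast estimates.} Consistency survives the removal of compactness and of the parametric form, but only for penalties up to order $\sqrt n$. Beyond that order the estimator converges to another segmentation, which retains the changes of kernel and ignores the others. For a single break we find the exact threshold.

\medskip
(iii) \textbf{Infinite variance.} Unbounded losses tend to place outliers in segments of their own (Fearnhead and Rigaill (2019)). When a break is worth order $n$, a larger penalty prevents this. We show that with a tail index in $(1,2)$ the break is worth less than the largest outlier, so that no penalty works. In particular, the slope heuristic used by Diop and Kengne cannot succeed on these parameter sets.

\medskip
Section 2 gives the assumptions and a uniform approximation of the contrast. Section 3 states the main results, and Section 4 illustrates them. All proofs are in Section 5.

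\section{Notations and Poisson QMLE}

Fix $0=\tau_0^*<\dots<\tau^*_{K^*}=1$, and set $t_j^*=[n\tau_j^*]$ and $T_j^*=\{t_{j-1}^*+1,\dots,t_j^*\}$. We observe $Y_t=Y_{t,j}$ for $t\in T_j^*$, and put $Y_t=0$ for $t\le0$. Let $\F_t=\sigma(Y_{s,j}:s\le t,\ j\le K^*)$. The assumptions are as follows.

\begin{enumerate}
\item[(\textbf{A1}):] Each $(Y_{t,j})_{t\in\Z}$ is stationary and integrable, with values in $\{0,1,\dots\}$. Given $\F_{t-1}$, $Y_{t,j}$ has law $P_j(\lambda_{t,j})$, with $\lambda_{t,j}$ as in (\ref{model}). The unknown law $P_j(\lambda)$ has mean $\lambda$ and is stochastically increasing in $\lambda$.
\item[(\textbf{A2}):] $\omega_j>0$, $\phi_{1,j}\ge\phi_{2,j}\ge\dots\ge0$, $\rho_j:=1-\sum_k\phi_{k,j}>0$ and $\phi_{k,j}=O(k^{-3/2})$. The parameters $\theta_j^*=(\omega_j,\phi_j)$ of consecutive regimes are different.
\item[(\textbf{A3}):] $Y_{0,j}$ has moments of all orders, and $\sigma_j^2:=\E(Y_{0,j}-\lambda_{0,j})^2>0$.
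\end{enumerate}
The monotonicity in (\textbf{A1}) is the condition of Aknouche and Francq (2021). It holds for the Poisson, Bernoulli and negative binomial families. The break $\tau_j^*$ is called a {\em kernel break} if $\phi_j\ne\phi_{j+1}$, and an {\em intercept break} otherwise.

\subsection{Notations}

\begin{itemize}
\item $\mu_j=\omega_j/\rho_j$ is the mean of regime $j$, and $\mu_0=0$. We set $\eps_{t,j}=Y_{t,j}-\lambda_{t,j}$ and $X_{t,j}=Y_{t,j}-\mu_j$.
\item For $t\in T_j^*$, the symbols $\lambda_t,\eps_t,X_t,m_t$ stand for $\lambda_{t,j},\eps_{t,j},X_{t,j},\mu_j$. For $t\le0$ we put $\eps_t=X_t=m_t=0$.
\item $\|\cdot\|_p$ is the $L^p$ norm and $|\cdot|_p$ the $\ell^p$ norm of a sequence. Also $|y|_T^2=\sum_{t\in T}y_t^2$, $\nabla y_t=y_t-y_{t-1}$ and $(a*y)_t=\sum_{k\ge1}a_ky_{t-k}$.
\item $h(u)=u-\log(1+u)\geq 0$ for $u>-1$.
\item $U\prec z$, or $U=O_\prec(z)$, means that almost surely, for every $\eta>0$ and all large $n$, we have $|U|\le n^\eta z$ simultaneously for all values of the other indices (times, lags, intervals, parameters).
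\end{itemize}

\subsection{Poisson QMLE}

The parameter set is
\[
\Theta=\Big\{\theta=(w,a):\ w>0,\ a_1\ge a_2\ge\dots\ge0,\ \sum_ka_k<1\Big\}.
\]
The INGARCH(1,1) models form the subset $\Theta_G$ where $a_k=\alpha\beta^{k-1}$, with $\alpha,\beta\ge0$ and $\alpha+\beta<1$. Following Diop and Kengne, the fitted mean on a segment $T$ uses the whole observed past:
\[
\widehat\lambda_t(\theta)=w+(a*Y)_t,\qquad \widehat L_n(T,\theta)=\sum_{t\in T}\big(Y_t\log\widehat\lambda_t(\theta)-\widehat\lambda_t(\theta)\big).
\]
This function decreases in $w$ once $w$ exceeds the average $\overline Y_T$ of the observations in $T$. Suprema may therefore be restricted to $w\le1+\overline Y_T$, and hence to $\Theta_n=\{\theta\in\Theta:w\le1+\max_{t\le n}Y_t\}$.

With $d_t=d_t(\theta)=\widehat\lambda_t(\theta)-\lambda_t$, define
\[
R(T,\theta)=2\sum_{t\in T}(Y_t\log\lambda_t-\lambda_t)-2\widehat L_n(T,\theta),\qquad N(T,\theta)=2\sum_{t\in T}Y_t\,h(d_t/\lambda_t).
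\]
A direct computation gives
\begin{equation}\label{RN}
R(T,\theta)=N(T,\theta)-2\sum_{t\in T}\eps_td_t/\lambda_t .
\end{equation}
The next proposition allows us to replace $R$ by $N$, whose summands are non-negative.

\begin{prop}\label{prop1}
Assume (\textbf{A1})--(\textbf{A3}). Uniformly in the intervals $T\subset\{1,\dots,n\}$ and in $\theta\in\Theta_n$,
\[
|d|_T^2\prec N(T,\theta)+n^{1/4}\qquad\text{and}\qquad R(T,\theta)-N(T,\theta)\prec n^{1/8}N(T,\theta)^{1/2}+n^{1/4}.
\]
Moreover, $R(T_j^*,\theta_j^*)\prec n^{1/4}$ for every $j$.
\end{prop}

\section{Estimation procedure and main results}

\subsection{Penalized Poisson quasi-likelihood estimator}

Fix $K_{\max}\ge K^*$ and an integer minimal length $u_n=n^{o(1)}$, for instance $1$ or $[(\log n)^2]$. A vector $\underline t$ of $K-1$ break dates is admissible if its segments $T_1,\dots,T_K$ have length at least $u_n$. Set
\[
J_n(\underline t)=-2\sum_{k=1}^K\sup_{\theta\in\Theta}\widehat L_n(T_k,\theta),
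\]
and let $J_n(K)$ be the minimum over admissible vectors with $K$ segments. The estimator $(\widehat K_n,\widehat{\underline t}_n)$ minimizes $J_n(\underline t)+\kappa_nK$ over $K\le K_{\max}$ and admissible $\underline t$. We write $\widehat{\underline\tau}_n=\widehat{\underline t}_n/n$.

\subsection{Asymptotic behavior}

For each regime and $0\le u<1$, put
\[
v_j=\sigma_j^2\,\E(1/\lambda_{0,j}),\qquad \delta_j=\rho_j(\mu_{j-1}-\mu_j),\qquad W_j(u)=2\,\E\big[\lambda_{0,j}\,h(\delta_ju/\lambda_{0,j})\big].
\]
When all kernels are equal, $\delta_j=\omega_{j-1}-\omega_j$ with $\omega_0=0$. In that case let
\begin{equation}\label{VW}
V=\sum_{j=1}^{K^*}(\tau_j^*-\tau_{j-1}^*)v_j,\qquad W=\sum_{j=1}^{K^*}W_j,\qquad \Gamma=2\int_0^1\sqrt{V\,W(u)}\,du\in(0,\infty).
\end{equation}
The first theorem gives the cost of ignoring intercept breaks, and describes the stationary model that absorbs them.

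\begin{thm}\label{th1}
Assume (\textbf{A1})--(\textbf{A3}), $K^*\ge2$, and that all regimes have the same kernel $\phi$. Put $\rho=1-\sum_k\phi_k$. Then almost surely
\begin{equation}\label{cost}
\frac{J_n(1)-J_n(K^*)}{\sqrt n}\longrightarrow\Gamma .
\end{equation}
If $(\widehat w,\widehat a)\in\Theta$ maximizes $\widehat L_n(\{1,\dots,n\},\cdot)$ up to $o(\sqrt n)$, then almost surely $\widehat w\to0$, $\widehat a_k\to\phi_k$ for every $k$, and
\[
\sum_{k>x\sqrt n}\widehat a_k\longrightarrow\rho\,H_*(x)\quad\text{for all }x>0,\qquad\text{where}\quad\int_{H_*(x)}^1\sqrt{V/W(u)}\,du=x .
\]
\end{thm}

Thus the fit recovers the true kernel and spreads all the remaining mass $\rho$ over lags of order $\sqrt n$. The second theorem identifies the limit of the penalized estimator.

\begin{thm}\label{th2}
Assume (\textbf{A1})--(\textbf{A3}), and that $\kappa_n\ge n^{1/4+\eta}$ for some $\eta>0$. The following hold almost surely.
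\begin{enumerate}
\item[(i)] If $\kappa_n=o(\sqrt n)$, then $\widehat K_n\to K^*$ and $\widehat{\underline\tau}_n\to(\tau_1^*,\dots,\tau_{K^*-1}^*)$.
\item[(ii)] If $\kappa_n/\sqrt n\to\infty$ and $\kappa_n=o(n)$, then $\widehat K_n-1$ converges to the number of kernel breaks, and $\widehat{\underline\tau}_n$ to the vector of kernel breaks.
\item[(iii)] Let $K^*=2$, with an intercept break. If $\limsup\kappa_n/\sqrt n<\Gamma$, then $(\widehat K_n,\widehat{\underline\tau}_n)\to(2,\tau_1^*)$. If $\liminf\kappa_n/\sqrt n>\Gamma$, then $\widehat K_n\to1$.
\end{enumerate}
\end{thm}

An INGARCH(1,1) kernel has a single time scale. It can absorb a break only when it has no short-range dependence to describe.

\begin{thm}\label{th3}
Assume (\textbf{A1})--(\textbf{A3}) with every $\theta_j^*\in\Theta_G$, and define $J_n$ with $\Theta_G$ in place of $\Theta$. Then Theorem \ref{th2}(i) holds. Theorem \ref{th2}(ii) holds with the kernel breaks replaced by the breaks $\tau^*_j$ such that $(\phi_j,\phi_{j+1})\ne(0,0)$. If $K^*\geq2$ and all kernels vanish, then (\ref{cost}) and Theorem \ref{th2}(iii) hold with $\Gamma$ replaced by
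\[
\Gamma_G=\Big(2V\int_0^1\frac{W(u)}u\,du\Big)^{1/2}>\Gamma .
\]
\end{thm}

The last theorem shows that the range of consistent penalties can be empty.

\begin{thm}\label{th4}
Assume (\textbf{A1}) and (\textbf{A2}) with $K^*=2$ and $\phi_1=\phi_2=0$, so that the observations are independent. Suppose that $\prob(Y_{0,j}>y)\asymp y^{-\gamma}$ as $y\to\infty$ for $j=1,2$, where $1<\gamma<2$. Let $K_{\max}\ge4$. Then, for either of the parameter sets $\Theta$ and $\Theta_G$,
\[
\prob\big(\text{there is a }\kappa\ge0\text{ for which }K=2\text{ minimizes }J_n(K)+\kappa K\big)\longrightarrow0 .
\]
\end{thm}

\begin{rmrk}
\rm The term $W_1$ in (\ref{VW}) comes from the zero initial values, which act as a break at time $0$. Our results locate the upper end of the range of penalties. We do not claim that the exponent $1/4$ at the lower end is sharp, and we do not treat tails between those of (\textbf{A3}) and of Theorem \ref{th4}.
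\end{rmrk}

\section{Some examples}

\subsection{The scenarios of Diop and Kengne}

The Poisson and binary scenarios of Diop and Kengne (2019) satisfy (\textbf{A1})--(\textbf{A3}), including the one with kernel $k^{-1.7}/2.2$. By Theorem \ref{th2}(i), their penalty $n^{1/3}$ is consistent in all of them without any knowledge of the parametric form of the kernel.

In their scenarios {\bf IA}$_2$ and {\bf IG}$_2$, the break at $0.3$ is an intercept break and the break at $0.7$ is a kernel break. On $\Theta$, the penalty $n^{2/3}$ therefore gives $(\widehat K_n,\widehat{\underline\tau}_n)\to(2,0.7)$. In general, running the procedure with the two penalties $n^{1/3}$ and $n^{2/3}$ consistently determines the type of every break.

\subsection{Independent Poisson counts}

Here $V=1$ and $W(u)=2\sum_j\omega_jh\big((\omega_{j-1}/\omega_j-1)u\big)$. In terms of the dilogarithm,
\[
\Gamma_G=2\Big(\sum_{j=1}^{K^*}\omega_j\,\mathrm{Li}_2(1-\omega_{j-1}/\omega_j)-\omega_{K^*}\Big)^{1/2}.
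\]
If the mean moves once, from $1$ to $2$, the critical penalty for INGARCH(1,1) fits is $2(\pi^2/3-\log^22-2)^{1/2}\sqrt n\approx1.80\sqrt n$, whatever the value of $\tau_1^*$.

\section{Proofs of the main results}

The letters $C$ and $c$ denote positive constants that may change from line to line. We use Burkholder's inequality in the form $\|\sum_sD_s\|_p\le C_p(\sum_s\|D_s\|_p^2)^{1/2}$, valid for martingale differences and $p\ge2$.

Suppose that polynomially many variables satisfy $\|U\|_p\le C_{p,\eta}n^\eta z$ for all $p$ and $\eta>0$, with $z$ deterministic. Then $U\prec z$, by Markov's inequality and the Borel--Cantelli lemma. In particular, under (\textbf{A3}), the variables $Y_t$, $\lambda_t$ and $\E(\eps_t^2|\F_{t-1})$ are $O_\prec(1)$. Only countably many such statements are used, and we work on the event of probability one where all of them hold. Parameters and subsequences may then depend on the outcome.

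Define $\psi_{0,j}=1$ and $\psi_{i,j}=\sum_{k=1}^i\phi_{k,j}\psi_{i-k,j}$. Then $\sum_i\psi_{i,j}=1/\rho_j$ and $X_{t,j}=\sum_{i\ge0}\psi_{i,j}\eps_{t-i,j}$. Splitting a sum according to the regimes and applying the inequalities of Burkholder and Young, we obtain under (\textbf{A3}), for every deterministic sequence $f$,
\begin{equation}\label{lin}
\|(f*X)_t\|_p+\|(f*X_{\cdot,j})_t\|_p\le C_p|f|_2 .
\end{equation}
Finally, let $\un^m$ be the uniform kernel on $\{1,\dots,m\}$. Only $a_1,\dots,a_n$ enter the contrast, and on these coordinates
\begin{equation}\label{mix}
a=\sum_{m=1}^n\pi_m\un^m,\qquad\pi_m\ge0,\qquad\sum_m\pi_m\le1,
\end{equation}
with $\pi_m=m(a_m-a_{m+1})$ for $m<n$ and $\pi_n=na_n$.

\subsection{Proof of Proposition \ref{prop1}}

\textbf{(1.)} We first build a finite net. The construction combines the geometric bins of Birg\'e (1987) with stratified random sampling, as in Makovoz (1996).

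Let $\zeta=n^{-1/4}$, and group the integers $m\le n$ into the bins $[(1+\zeta)^i,(1+\zeta)^{i+1})$. Within a bin, $|\un^m-\un^{m'}|_1\le2\zeta$. Write the measure $\pi$ of (\ref{mix}) as a sum of $O(\zeta^{-1}\log n)$ measures, each carried by one bin and of mass $p_i\le\zeta$. Draw independent integers $k_i$ from these measures, normalized, and set $\widetilde a=\sum_ip_i\un^{k_i}$. On the first $n$ coordinates, $|\widetilde a-a|_1\le2\zeta$.

For fixed data, $((\widetilde a-a)*Y)_t$ is a sum of independent centered variables bounded by $2p_i\zeta\max_sY_s$, and $\sum_ip_i^2\le\zeta$. By Hoeffding's inequality, some draw makes these $n$ sums all smaller than $C\zeta^{3/2}\sqrt{\log n}\,(1+\max_sY_s)$ in absolute value.

Now round $w$ and the $p_i$ down to multiples of $n^{-2}$. For large $n$ we have $w\le n$, so the result $\theta'=(w',a')$ lies in a deterministic set $\mathcal N_n$ with $\log|\mathcal N_n|\le Cn^{1/4}\log^2n$. With $d'=d(\theta')$,
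\begin{equation}\label{net}
|w-w'|+\sum_{k\le n}|a_k-a_k'|\le3n^{-1/4},\qquad d_t-d_t'\prec n^{-3/8},\qquad|d-d'|_T\prec n^{1/8}.
\end{equation}

\noindent\textbf{(2.)} Let $(y_t)$ be predictable and $s$ real. Since $e^{x-x^2/2}\le1+x+x^2/2$, the variable
\[
\exp\Big(s\sum_{t\in T}\eps_ty_t-\frac{s^2}2\sum_{t\in T}\big(\eps_t^2+\E(\eps_t^2|\F_{t-1})\big)y_t^2\Big)
\]
has mean at most one (Bercu and Touati (2008)). Apply Markov's inequality at the level $\exp(n^{1/4}\log^3n)$. Take a union bound over $T$, over $\theta'\in\mathcal N_n$ and over $s=\pm2^{-i}$, $0\le i\le n$. Optimizing in $s$ gives
\begin{equation}\label{selfn}
\sum_{t\in T}\eps_ty_t\prec n^{1/8}|y|_T+n^{1/4}\qquad\text{for }y_t=d_t'/\lambda_t\text{ and for }y_t=d_t'^2 .
\end{equation}
We have $Y_t=\lambda_t+\eps_t$, $\lambda_t\ge c$, and $d_t'\prec1$ when $\theta\in\Theta_n$. The second case of (\ref{selfn}) therefore gives $\sum_TY_td_t'^2\ge c|d'|_T^2-O_\prec(n^{1/4})$. By (\ref{net}),
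\begin{equation}\label{dY}
|d|_T^2\le C\sum_{t\in T}Y_td_t^2+O_\prec(n^{1/4}).
\end{equation}
Since $h''(u)=(1+u)^{-2}$,
\begin{equation}\label{hq}
\frac{d_t^2}{\max(\lambda_t,\widehat\lambda_t)^2}\le2h(d_t/\lambda_t)\le\frac{d_t^2}{\min(\lambda_t,\widehat\lambda_t)^2}.
\end{equation}
The first claim follows from (\ref{dY}) and (\ref{hq}).

By Burkholder's inequality, $\sum_T\eps_t/\lambda_t$ and $\sum_T\eps_tY_{t-k}/\lambda_t$ are $O_\prec(\sqrt n)$. Hence (\ref{net}) gives $\sum_T\eps_t(d_t-d_t')/\lambda_t\prec n^{1/4}$. Together with (\ref{RN}), (\ref{selfn}) and the first claim, this proves the second.

Finally, for $t=t^*_{j-1}+\ell\in T_j^*$, Minkowski's inequality and (\textbf{A2}) give
\begin{equation}\label{trunc}
d_t(\theta_j^*)=\sum_{k\ge\ell}\phi_{k,j}(Y_{t-k}-Y_{t-k,j})\prec\ell^{-1/2}.
\end{equation}
So $N(T_j^*,\theta_j^*)\prec1$ by (\ref{hq}). By (\ref{lin}), $\overline Y_{T_j^*}\to\mu_j\ge\omega_j$, so $\theta_j^*\in\Theta_n$ for large $n$. The third claim follows from the second. \fin

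We shall use two consequences. First, uniformly in $T$ and $\theta\in\Theta_n$,
\begin{equation}\label{half}
R(T,\theta)\ge\tfrac12N(T,\theta)-O_\prec(n^{1/4}).
\end{equation}
Second, $R=N+o(\sqrt n)$ whenever one of $R$ and $N$ is at most $C\sqrt n$. We write $R_n(\underline t)=\sum_k\inf_\theta R(T_k,\theta)$, and $R_n(K)$ for its minimum over admissible vectors with $K$ segments. The difference $R_n-J_n$ does not depend on the segmentation.

\subsection{Proof of Theorem \ref{th1}}

We prove a local version, which is also needed for Theorem \ref{th2}. For fixed $0\le\tau<\tau'\le1$, call $T=\{[n\tau]+1,\dots,[n\tau']\}$ a {\em window} if $(\tau,\tau')$ contains an intercept break and no kernel break. The regimes that meet $T$ share the same $\phi$, $\rho$ and $\psi$. For a window, replace (\ref{VW}) by
\[
V=\sum_jv_j\,\mathrm{Leb}\big((\tau,\tau')\cap(\tau_{j-1}^*,\tau_j^*)\big),\qquad W=\sum_{j:\ \tau\le\tau_{j-1}^*<\tau'}W_j,\qquad\Gamma=2\int_0^1\sqrt{VW}.
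\]
As $\delta_j\ge-\omega_j$,
\begin{equation}\label{dom}
h(\delta_ju/\lambda)\le Ch(-u)\qquad\text{for }\lambda\ge\omega_j,\ 0\le u<1.
\end{equation}
At least one $\delta_j$ appearing in $W$ is non-zero. Thus $W$ is continuous and increasing, and $cu^2\le W(u)\le Ch(-u)$. Put $W(1)=W(1-)\le\infty$ and
\[
\mathcal E(H)=\int_0^\infty\big(VH'(x)^2+W(H(x))\big)\,dx .
\]

\begin{lem}\label{low}
Let $T$ be a window. Suppose that $\theta_n=(w,a)\in\Theta_n$ satisfies $N(T,\theta_n)=O(\sqrt n)$ along a subsequence. Then $w\to0$ and $a_k\to\phi_k$ for each $k$. Along a further subsequence, $H_n(x)=\rho^{-1}\sum_{k>x\sqrt n}a_k$ converges to a limit $H(x)$ for every $x>0$. The function $H$ is non-increasing and absolutely continuous on $[0,\infty)$, with $H(0)=1$ and $H(\infty)=0$, and
\[
\liminf n^{-1/2}N(T,\theta_n)\ge\mathcal E(H).
\]
\end{lem}

\begin{lem}\label{up}
Let $T$ be a window. Let $H$ be convex, Lipschitz and decreasing, with $H(0)=1$ and $0<H(x)\le e^{-cx}$. Put $e_k=H((k-1)/\sqrt n)-H(k/\sqrt n)$ and $\theta_n=(1/n,\ \phi+\rho(1-1/n)e)\in\Theta_n$. Then almost surely $\limsup n^{-1/2}N(T,\theta_n)\le\mathcal E(H)$.
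\end{lem}

For $H$ as in Lemma \ref{low}, we complete the square as in Modica and Mortola (1977):
\[
\mathcal E(H)=\Gamma+\int_0^\infty\Big(\sqrt V\,|H'|-\sqrt{W(H)}\Big)^2dx .
\]
So $\mathcal E(H)\ge\Gamma$. Equality forces $H'=-\sqrt{W(H)/V}$ almost everywhere. Since $\int_0^1W^{-1/2}=\infty$, this means that $H=H_*$.

Conversely, let $p(u)=\min(\sqrt{W(u)/V},A)$ for an integer $A$. The solution of $H'=-p(H)$, $H(0)=1$, satisfies the conditions of Lemma \ref{up}, and
\[
\mathcal E(H)=\int_0^1(Vp+W/p)\,du\le\Gamma+A^{-1}\int_0^1W .
\]
Letting $A\to\infty$ and using Proposition \ref{prop1}, we obtain for every window
\begin{equation}\label{window}
n^{-1/2}\inf_{\theta\in\Theta_n}N(T,\theta)\to\Gamma\qquad\text{and}\qquad n^{-1/2}\inf_{\theta\in\Theta}R(T,\theta)\to\Gamma .
\end{equation}
Also $R_n(K^*)\prec n^{1/4}$, by (\ref{half}) and the last claim of Proposition \ref{prop1}. The window $\{1,\dots,n\}$ now gives (\ref{cost}).

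Replacing $\widehat w$ by $\min(\widehat w,1+\max_tY_t)$ produces a near-maximizer in $\Theta_n$, for which $N/\sqrt n\to\Gamma$. By Lemma \ref{low}, its intercept tends to $0$, so it equals $\widehat w$ for large $n$. Moreover $\widehat a_k\to\phi_k$, and every subsequential limit $H$ satisfies $\mathcal E(H)\le\Gamma$, so that $H=H_*$. \fin

The proofs of Lemmas \ref{low} and \ref{up} rest on four estimates. The first uses a martingale decomposition for separately Lipschitz functions, in the manner of Dedecker and Fan (2015).

\begin{lem}\label{conc}
Let $g$ be a $C^1$ function on $([0,\infty)\times[\omega_j,\infty))^2$ whose gradient has polynomial growth, and let $U_t=g(Y_{t,j},\lambda_{t,j},Y_{t-k,j},\lambda_{t-k,j})$. For all $p\ge2$ and $\eta>0$, uniformly in $k\ge0$ and in the intervals $I\subset\Z$,
\[
\Big\|\sum_{t\in I}(U_t-\E U_t)\Big\|_p\le C_{p,\eta}|I|^{1/2+\eta}.
\]
\end{lem}

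\noindent\textbf{Proof.} We drop the index $j$, and first suppose that $g$ is $A$-Lipschitz. As a function of the path, $F=\sum_IU_t$ satisfies $|F(y)-F(y')|\le\sum_sA_s|y_s-y_s'|$, with $A_s\le4A$ and $\sum_sA_s\le4A|I|$.

Continue two paths after time $s$ by applying the quantile functions of $P(\cdot)$ to common uniform variables. By (\textbf{A1}), the conditional mean of $|Y_t-Y_t'|$ given the two histories is $|\lambda_t-\lambda_t'|$. Hence
\begin{equation}\label{coup}
\E|Y_t-Y_t'|\le\sum_{l\geq1}\phi_l\,\E|Y_{t-l}-Y_{t-l}'|\qquad(t>s).
\end{equation}
If the two pasts are fixed and differ only at time $s$, this gives $\E|Y_{s+i}-Y'_{s+i}|\le\psi_i|y_s-y_s'|$. Therefore $D_s=\E(F|\F_s)-\E(F|\F_{s-1})$ satisfies
\[
|D_s|\le\big(|\eps_s|+\E(|\eps_s|\,|\F_{s-1})\big)\sum_{i\ge0}\psi_iA_{s+i}.
\]
If instead the two pasts are independent stationary copies, the left side of (\ref{coup}) is bounded, and it tends to $0$ as $t-s\to\infty$ because $\sum\phi_l<1$. So $\E(F|\F_s)\to\E F$ as $s\to-\infty$, and $F-\E F=\sum_sD_s$. The inequalities of Burkholder and Young give $\|F-\E F\|_p\le C_pA|I|^{1/2}$.

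For general $g$, truncate its arguments at $|I|^{\eta'}$, with $\eta'$ small. Then $A\le C|I|^\eta$, and by (\textbf{A3}) each $U_t$ changes by $O(|I|^{-1})$ in $L^p$. \fin

\begin{lem}\label{abel}
Suppose that $|\sum_{t\in I'}U_t|\le Q|I'|^{1/2}$ for every subinterval $I'$ of $I$. Then every real sequence $y$ that vanishes outside $I$ satisfies $|\sum_ty_tU_t|\le Q\,(|y|_1\TV(y))^{1/2}$, where $\TV(y)=|\nabla y|_1$.
\end{lem}

\noindent\textbf{Proof.} For $s>0$, the sets $\{y>s\}$ and $\{y<-s\}$ consist together of $k(s)$ intervals, of total length $\ell(s)$. By the layer-cake formula and Cauchy--Schwarz, $|\sum y_tU_t|\le Q\int_0^\infty\sqrt{k(s)\ell(s)}\,ds$. Apply Cauchy--Schwarz again, with $\int k=\TV(y)/2$ and $\int\ell=|y|_1$. \fin

\begin{lem}\label{instr}
Let $M\le n^{2/5}$, and let $I\subset T_j^*$ be an interval with $|I|\ge cn$ and $\min I>t_{j-1}^*+M$. Uniformly in $\theta\in\Theta_n$,
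\[
\sum_{k\le M}|a_k-\phi_{k,j}|\le C(M/n)^{1/2}|d|_I+O_\prec(Mn^{-1/2}).
\]
\end{lem}

\noindent\textbf{Proof.} Let $1\le l\le M$. The sums $\sum_I\eps_{t-l}$, and $\sum_I\eps_{t-l}Y_{t-k}$ for $k>l$, are sums of martingale differences, so they are $O_\prec(\sqrt n)$. Lemma \ref{conc} applies to $\sum_I\eps_{t-l}\lambda_t$, and to $\sum_I\eps_{t-l}Y_{t-k}$ for $k\le l$. Since $|a|_1\le1$ and $w\prec1$,
\[
\sum_{t\in I}\eps_{t-l}d_t=|I|\sigma_j^2z_l+O_\prec(\sqrt n),\qquad z_l=\sum_{k\le l}(a_k-\phi_{k,j})\psi_{l-k,j}.
\]
Put $y_t=\sum_{l\le M}\mathrm{sign}(z_l)\eps_{t-l}$. Expanding the square and using Lemma \ref{conc}, we get $|y|_I^2\le M|I|\sigma_j^2+O_\prec(M^2\sqrt n)\le CMn$. Cauchy--Schwarz applied to $\sum_Iy_td_t$ now gives the stated bound for $\sum_{l\le M}|z_l|$. Finally $a_l-\phi_{l,j}=z_l-\sum_{k<l}\phi_{k,j}z_{l-k}$, so $\sum_{l\le M}|a_l-\phi_{l,j}|\le2\sum_{l\le M}|z_l|$. \fin

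From now on, $G_t=Y_t/\lambda_t^2$. On $T_j^*$ we have $\sigma_j^2\,\E G_t=v_j$.

\begin{lem}\label{noise}
Let $f=(f_l)_{l\ge1}$ be deterministic, with $f_0=0$, $|f|_1\le C$, $|f|_2\le Cn^{-1/4}$ and $|\nabla f|_2\le Cn^{-1/2}$. Put $\xi_t=\sum_lf_l\eps_{t-l,j}$. For all intervals $I\subset T_j^*$, all lags $q\ge1$ and all regimes $j'$,
\begin{equation}\label{quad}
\Big\|\sum_{t\in I}(\xi_t-f_q\eps_{t-q,j})\,\eps_{t-q,j'}\Big\|_p\le C_pn^{1/4}.
\end{equation}
Moreover, $\sum_{t\in I}G_t\xi_t^2=|I|\,v_j|f|_2^2+O_\prec(n^{3/8})$.
\end{lem}

\noindent\textbf{Proof.} Expand $\xi_t$ and separate the lags $l>q$ from the lags $l<q$. In each part, group the products according to the later of their two times. This gives a sum of martingale differences whose predictable factors are themselves sums of martingale differences. Two applications of Burkholder's inequality bound its norm by $C_p|I|^{1/2}|f|_2$, which proves (\ref{quad}).

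Take $j'=j$, multiply by $f_q$ and sum over $q$. Lemma \ref{conc}, applied to $\eps^2$, gives $\sum_I\xi_t^2=|I|\sigma_j^2|f|_2^2+O_\prec(n^{1/4})$. Next, $\xi_t\prec n^{-1/4}$ and $\nabla\xi_t\prec n^{-1/2}$. The restriction of $\xi^2$ to $I$ therefore has $\ell^1$ norm $O_\prec(n^{1/2})$ and total variation $O_\prec(n^{1/4})$. Lemmas \ref{conc} and \ref{abel} give $\sum_I\xi_t^2(G_t-\E G_t)\prec n^{3/8}$. \fin

\noindent\textbf{Proof of Lemma \ref{low}.} Set $M=[n^{2/5}]$ and $L=[n^{3/4}]$.

\medskip
\noindent\textbf{(1.) The short lags fit the kernel.} Proposition \ref{prop1} gives $|d|_T\prec n^{1/4}$. By Lemma \ref{instr}, $\sum_{k\le M}|a_k-\phi_k|\prec n^{-1/20}$. By monotonicity and (\textbf{A2}), $Ma_M\le2\sum_{M/2<k\le M}a_k\prec n^{-1/20}$. Put
\[
\overline a_k=\min(a_k,a_M),\qquad b_k=(a_k-a_M-\phi_k)\mathbf 1_{k\le M},
\]
so that $|b|_1\prec n^{-1/20}$. For $t\in T\cap T_j^*$ with $t>t_{j-1}^*+M$, we have $d_t=B_t+F_t+S_t+r_t$, where
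\[
B_t=w+(a*m)_t-m_t,\quad F_t=(b*X)_t,\quad S_t=(\overline a*X)_t,\quad r_t=-\sum_{k>M}\phi_kX_{t-k,j}.
\]
The representation (\ref{mix}) of $\overline a$ involves only uniform kernels of length at least $M$. Hence, by (\ref{lin}) and (\textbf{A2}),
\begin{equation}\label{sizes}
F_t\prec n^{-1/20},\qquad S_t\prec n^{-1/5},\qquad\nabla S_t\prec n^{-2/5},\qquad r_t\prec n^{-2/5}.
\end{equation}

\noindent\textbf{(2.) The total mass tends to one.} Choose a break $\tau_j^*\in(\tau,\tau')$, and note that $\mu_{j+1}\ne\mu_j$. As $|d|_T^2\prec\sqrt n$, there are times $t'\in(t_j^*-L,t_j^*]$ and $t''\in(t_j^*+M,t_j^*+L]$ at which $d\prec n^{-1/8}$. By (\ref{sizes}), $B_{t'}$ and $B_{t''}$ are $O_\prec(n^{-1/20})$. On the other hand,
\begin{equation}\label{am}
(a*m)_t=\sum_{i=0}^{K^*-1}(\mu_{i+1}-\mu_i)\sum_{k<t-t_i^*}a_k ,
\end{equation}
and $a_k\le1/k$. Therefore
\[
B_{t''}-B_{t'}=(\mu_{j+1}-\mu_j)\Big(\sum_{k<t''-t_j^*}a_k-1\Big)+O(L/n).
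\]
Since $|a|_1<1$, both $1-\sum_{k\le L}a_k$ and $\sum_{k>L}a_k$ are $O_\prec(n^{-1/20})$. The bound on $B_{t'}$ then gives $w\prec n^{-1/20}$. It follows that for every $j$ and every $t=t_{j-1}^*+\ell\in T\cap T_j^*$,
\begin{equation}\label{bias}
B_t=\delta_j\,\rho^{-1}\sum_{k\ge\ell}a_k+O_\prec(n^{-1/20}).
\end{equation}

Let $\nu_n$ be the measure with mass $a_k/\rho$ at $k/\sqrt n$, for each $k>M$. Its total mass tends to $1$. Pass to a subsequence along which $\nu_n\to\nu$ vaguely on $[0,\infty)$, and put $H(x)=1-\nu([0,x])$. Then $H_n(x)\to H(x)$ at the continuity points $x>0$, and $\liminf H_n(x)\ge H(x)$ for all $x>0$.

\medskip
\noindent\textbf{(3.) The cost of the delay.} Fix $j$ with $\tau\le\tau_{j-1}^*<\tau'$ and $\delta_j\ne0$. Fix $0<x<x'$ and a rational $u\in(0,H(x'))$. By (\ref{sizes}) and (\ref{bias}), for large $n$ we have $d_t/\delta_j\ge u$ whenever $x\sqrt n<t-t_{j-1}^*\le x'\sqrt n$. At these times $h(d_t/\lambda_t)\ge h(\delta_ju/\lambda_t)$. By Lemma \ref{conc}, they contribute at least $\sqrt n\,(x'-x)(W_j(u)+o(1))$ to $N$. Taking lower Riemann sums, we get
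\begin{equation}\label{delay}
\liminf n^{-1/2}\sum_jN\big(T\cap(t_{j-1}^*,t_{j-1}^*+L],\theta_n\big)\ge\int_0^\infty W(H(x))\,dx .
\end{equation}

\noindent\textbf{(4.) The cost of the noise.} Let $I=I_j=\{t\in T\cap T_j^*:t>t_{j-1}^*+L\}$. Let $\chi$ be a continuous, compactly supported, piecewise linear function on $[0,\infty)$ with rational vertices. We do not require $\chi(0)=0$. Apply Lemma \ref{noise} to
\[
f_l=n^{-1/2}\chi(l/\sqrt n)\min(1,l/M).
\]
Here $\sqrt n|f|_2^2\to\int\chi^2$ and $|\nabla f|_2\le Cn^{-7/10}$. Thus $\xi_t\prec n^{-1/4}$ and $\nabla\xi_t\prec n^{-7/10}$.

For $u>-1$ and $v<1$, we have $h(u)+h(-v)-uv=h(u-v-uv)\ge0$. Take $u=d_t/\lambda_t$ and $v=\xi_t/\lambda_t$, and expand $h(-v)$ to second order. This gives
\begin{equation}\label{dual}
N(I,\theta_n)\ge2\sum_{t\in I}G_t\xi_td_t-\frac{|I|}{\sqrt n}\,v_j\int\chi^2+o(\sqrt n).
\end{equation}

Let $U_t$ be either $G_t$ or $G_tX_{t-k}$ with $k\le M$, and let $I'\subset I$ be an interval. Then $\sum_{I'}\xi_t\prec|I'|^{1/2}$, because $|f|_1\le C$. The restriction of $\xi$ to $I'$ has $\ell^1$ norm $O_\prec(|I'|n^{-1/4})$ and total variation $O_\prec(n^{3/10})$. Applying Lemmas \ref{conc} and \ref{abel} to $U_t-\E U_t$, we obtain
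\begin{equation}\label{xiU}
\sum_{t\in I'}\xi_tU_t\prec n^{1/40}|I'|^{1/2}.
\end{equation}
We can now treat the four parts of $d_t$ in (\ref{dual}).
\begin{itemize}
\item By (\ref{xiU}) and the bound on $|b|_1$, $\sum_IG_t\xi_tF_t\prec n^{19/40}$.
\item By (\ref{am}), (\ref{bias}) and the bound on $\sum_{k>L}a_k$, the restriction of $B$ to $I$ has $\ell^1$ norm $O_\prec(n^{19/20})$ and total variation $O_\prec(n^{-1/20})$. So (\ref{xiU}) and Lemma \ref{abel} give $\sum_IG_t\xi_tB_t\prec n^{19/40}$.
\item By (\ref{sizes}), $\sum_IG_t\xi_tr_t\prec n^{7/20}$.
\item The restriction of $\xi S$ to $I$ has $\ell^1$ norm $O_\prec(n^{11/20})$ and total variation $O_\prec(n^{7/20})$. So Lemmas \ref{conc} and \ref{abel} give $\sum_I(G_t-\E G_t)\xi_tS_t\prec n^{9/20}$.
\end{itemize}
It remains to evaluate $\sum_I\xi_tS_t$. For $k\le n$, split $I$ according to the regime of $t-k$, expand $X_{t-k}$ in innovations, and use (\ref{quad}). A diagonal coefficient $f_{k+i}$ is non-zero only if $k\le C\sqrt n$, and then $t-k\in T_j^*$ for all $t\in I$. With Lemma \ref{conc} for the diagonal terms, we get
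\[
\sum_{t\in I}\xi_tX_{t-k}=|I|\sigma_j^2\sum_{i\ge0}\psi_if_{k+i}+O_\prec(n^{1/4}).
\]
Recall that $Ma_M\to0$, that $\sum\psi_i=1/\rho$, and that $\chi$ is uniformly continuous. Hence
\[
\sqrt n\sum_k\overline a_k\sum_i\psi_if_{k+i}=\int\chi\,d\nu_n+o(1)\longrightarrow\int\chi\,d\nu .
\]
Summing (\ref{dual}) over $j$ yields
\begin{equation}\label{bulk}
\liminf n^{-1/2}\sum_jN(I_j,\theta_n)\ge V\Big(2\int\chi\,d\nu-\int\chi^2\Big).
\end{equation}
The left side is finite and does not depend on $\chi$. Scaling $\chi$ shows that $|\int\chi\,d\nu|\le C(\int\chi^2)^{1/2}$. So $\nu$ has a square-integrable density $-H'$, and in particular $H(0)=1$. The supremum over $\chi$ of the right side of (\ref{bulk}) is $V\int H'^2$.

The sets of times in (\ref{delay}) and (\ref{bulk}) are disjoint, so the two bounds add up to $\mathcal E(H)$. Finally, $\int W(H)<\infty$ forces $H(\infty)=0$. \fin

\noindent\textbf{Proof of Lemma \ref{up}.} The sequence $e$ is non-increasing, with $|e|_1=1$ and $e_1\le Cn^{-1/2}$. Thus $|e|_2\le Cn^{-1/4}$ and $|\nabla e|_2\le2e_1$. For $t=t_{j-1}^*+\ell\in T\cap T_j^*$, (\ref{trunc}) and (\ref{lin}) give
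\begin{equation}\label{cand}
d_t=\delta_jH(\ell/\sqrt n)+\rho\,(e*X)_t+O_\prec(\ell^{-1/2}),\qquad(e*X)_t\prec n^{-1/4}.
\end{equation}
We distinguish three ranges of $\ell$.

\medskip
\noindent\textbf{(1.)} Let $\ell\le n^{2/5}$. Each summand of $N$ is $O_\prec(1)$, because $1/n\le\widehat\lambda_t\prec1$. These times contribute $o(\sqrt n)$.

\medskip
\noindent\textbf{(2.)} Let $n^{2/5}<\ell\le\sqrt n\log^2n$. Then $d_t=\delta_jH(\ell/\sqrt n)+O_\prec(n^{-1/5})$, while
\[
\lambda_t+\delta_jH(\ell/\sqrt n)\ge\omega_j\big(1-H(\ell/\sqrt n)\big)\ge cn^{-1/10}.
\]
The summand is therefore $2Y_th(\delta_jH(\ell/\sqrt n)/\lambda_t)+O_\prec(n^{-1/10})$, and the errors sum to $o(\sqrt n)$.

Fix $\eta>0$. By Lemma \ref{conc} and upper Riemann sums, the range $\eta\le\ell/\sqrt n\le1/\eta$ contributes at most $\sqrt n(\int_0^\infty W_j(H)+o(1))$. Outside this range we use (\ref{dom}). The function $h(-H)$ is decreasing and integrable, and it is $O(\log n)$ at the points concerned. By Lemmas \ref{conc} and \ref{abel}, replacing $Y_t$ by $\mu_j$ in $\sum Y_th(-H(\ell/\sqrt n))$ changes this sum by $O_\prec(n^{1/4})$. The remaining contribution is thus at most $C\sqrt n\,\big(\int_{[\eta,1/\eta]^c}h(-H)+o(1)\big)$, and the integral tends to $0$ with $\eta$.

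\medskip
\noindent\textbf{(3.)} Let $\ell>\sqrt n\log^2n$. By the exponential decay of $H$, (\ref{cand}) becomes $d_t=\xi_t+O_\prec(\ell^{-1/2})$, where $\xi$ is built from $f_l=\rho\sum_{i<l}\psi_ie_{l-i}$. This filter is an average of shifts of $e$, so Lemma \ref{noise} applies. Moreover
\[
|f-e|_2\le\rho\sum_i\psi_i\min(i|\nabla e|_2,2|e|_2)=o(n^{-1/4}),\qquad\sqrt n\,|e|_2^2\to\int H'^2 .
\]
A second-order expansion of $h$ shows that these times contribute
\[
\sum_tG_t\xi_t^2+O_\prec(n^{1/4})=n^{-1/2}|T\cap T_j^*|\,v_j\int H'^2+o(\sqrt n).
\]
Adding the three ranges over all $j$ proves the lemma. \fin

\subsection{Proof of Theorem \ref{th2}}

For a small rational $\zeta>0$, let $T^{j,\zeta}=\{[n(\tau_j^*-\zeta)]+1,\dots,[n(\tau_j^*+\zeta)]\}$. At an intercept break this is a window, so (\ref{window}) gives $\inf_{\Theta_n}N(T^{j,\zeta},\theta)\ge c\sqrt n$ for large $n$. At a kernel break we have $\liminf n^{-1}\inf_{\Theta_n}N(T^{j,\zeta},\theta)>0$, by the following lemma.

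\begin{lem}\label{ordern}
If $\theta_n=(w,a)\in\Theta_n$ and $N(T^{j,\zeta},\theta_n)=o(n)$ along a subsequence, then along that subsequence $|d|_{T^{j,\zeta}}^2=o(n)$, and each $a_k$ converges both to $\phi_{k,j}$ and to $\phi_{k,j+1}$.
\end{lem}

Call {\em targets} all the breaks in case (i), and the kernel breaks in case (ii). Let $\underline t^\circ$ be the segmentation at the targets, with $K^\circ$ segments. Each of these segments is a single regime or, in case (ii), a window. Proposition \ref{prop1} and (\ref{window}) give $R_n(\underline t^\circ)\le o(\kappa_n)$. By (\ref{half}), $R_n(\underline t)\ge-o(\kappa_n)$ uniformly in $\underline t$. Hence $\widehat K_n\le K^\circ$ for large $n$, and $R_n(\widehat{\underline t}_n)\le C\kappa_n$.

Suppose that a segment of $\underline t$ contains $T^{j,\zeta}$ for some target $\tau_j^*$. The summands of $N$ are non-negative, so (\ref{half}) gives
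\begin{equation}\label{miss}
R_n(\underline t)\ge\tfrac12\inf_{\theta\in\Theta_n}N(T^{j,\zeta},\theta)-O_\prec(n^{1/4}).
\end{equation}
In both cases, the right side divided by $\kappa_n$ tends to infinity. For large $n$, the vector $\widehat{\underline t}_n$ therefore has a point in each of these $K^\circ-1$ disjoint intervals. As $\zeta$ is arbitrary, (i) and (ii) follow.

In case (iii), $R_n(1)=(\Gamma+o(1))\sqrt n$, $R_n(2)\prec n^{1/4}$, and $R_n(K)\ge-O_\prec(n^{1/4})$ for all $K$. This determines $\widehat K_n$. When $\widehat K_n=2$, we have $R_n(\widehat{\underline t}_n)=R_n(2)$, and (\ref{miss}) gives $\widehat{\underline\tau}_n\to\tau_1^*$. \fin

\noindent\textbf{Proof of Lemma \ref{ordern}.} Write $T=T^{j,\zeta}$. If $w\ge2A$, then $d_t/\lambda_t\ge1$ whenever $\lambda_t\le A$, so $N\ge2h(1)\sum_TY_t(1-\lambda_t/A)$. By Lemma \ref{conc}, this exceeds $cn$ when $A$ is a large constant. Hence $w$ is bounded. Jensen's inequality then gives $\sum_T\widehat\lambda_t^5\le Cn+C\sum_{t\le n}Y_t^5=O(n)$. By (\ref{hq}), Cauchy--Schwarz and $|d_t|\le\max(\lambda_t,\widehat\lambda_t)$,
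\[
\sum_TY_td_t^2\le N^{1/2}\Big(\sum_TY_t\max(\lambda_t,\widehat\lambda_t)^4\Big)^{1/2}=o(n).
\]
So $|d|_T^2=o(n)$ by (\ref{dY}). Now apply Lemma \ref{instr}, with $M$ fixed, on each side of $t_j^*$. \fin

\subsection{Proof of Theorem \ref{th3}}

All the lower bounds above remain valid on $\Theta_G\subset\Theta$. Consider an intercept break whose common kernel is geometric and non-zero, and suppose that $N(T^{j,\zeta},\theta_n)=o(n)$ along a subsequence, with $\theta_n\in\Theta_G\cap\Theta_n$. By Lemma \ref{ordern}, $(a_1,a_2)$ converges to the first two true coefficients. So $(\alpha,\beta)$ converges to its true value, and $|a-\phi_j|_1\to0$. For $i\in\{j,j+1\}$ and $t\in T_i^*$,
\[
d_t(\theta_n)=w-\omega_i+((a-\phi_j)*Y)_t+d_t(\theta_i^*).
\]
Average this identity over $T^{j,\zeta}\cap T_i^*$, and use (\ref{trunc}) and $|d|^2_{T^{j,\zeta}}=o(n)$. We find that $w$ tends both to $\omega_j$ and to $\omega_{j+1}$, which is impossible. Missing such a break therefore costs order $n$.

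Now consider a window with $\phi=0$. For a geometric kernel, $H_n(x)=\alpha(1-\beta)^{-1}\beta^{[x\sqrt n]}$. Any limit $H$ in Lemma \ref{low} is thus of the form $e^{-bx}$ with $0<b<\infty$. Conversely, for such an $H$ the parameter of Lemma \ref{up} lies in $\Theta_G$. Since
\[
\mathcal E(e^{-b\,\cdot})=\frac{Vb}2+\frac1b\int_0^1\frac{W(u)}u\,du,
\]
minimizing over $b$ gives (\ref{window}) with $\Gamma_G$ in place of $\Gamma$. The proofs of (\ref{cost}) and of Theorem \ref{th2} now apply without change.

By Cauchy--Schwarz, $(\int_0^1\sqrt W)^2\le\frac12\int_0^1W(u)u^{-1}du$, with equality only if $W$ is proportional to $u^2$. This is excluded because $W_1(u)=2\omega_1h(-u)$ is unbounded. Hence $\Gamma<\Gamma_G$. \fin

\subsection{Proof of Theorem \ref{th4}}

Put $b=n^{1/\gamma}$ and $b'=(n\log n)^{1/\gamma}$. If $K=2$ is a minimizer for some $\kappa$, then $\kappa\le R_n(1)-R_n(2)$ and $R_n(2)-R_n(4)\le2\kappa$. Therefore
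\begin{equation}\label{conv}
3R_n(2)\le2R_n(1)+R_n(4).
\end{equation}
We show that $R_n(2)\ge-O_P(b')$ and $R_n(1)\le O_P(b')$, whereas $R_n(4)/b'\to-\infty$ in probability. The probability of (\ref{conv}) then tends to $0$. Note that here $\lambda_t=m_t$ and $X_t=\eps_t$.

\medskip
\noindent\textbf{(1.) Four segments.} Let $Y^\sharp$ be the largest observation with $t_1^*/3\le t\le2t_1^*/3$. The tail assumption gives $b/Y^\sharp=O_P(1)$. Cut at $t_1^*$, and also isolate an interval of length $u_n$ that starts at this observation. Fit $\theta=(Y^\sharp/u_n,0)$ on this interval. On the other three segments fit the true parameters, for which $R=0$. With probability tending to one, $Y^\sharp/u_n\ge\omega_1$ and
\[
R_n(4)\le2Y^\sharp\Big(1-\log\frac{Y^\sharp}{u_n\omega_1}\Big)\le-\gamma^{-1}Y^\sharp\log n .
\]
Since $\gamma>1$, we have $b'=o(b\log n)$, and the claim follows.

\medskip
\noindent\textbf{(2.) Two segments.} By (\ref{RN}), $R\ge-2\sum_T\eps_td_t/\lambda_t$. Each segment $T$ contains $1$ or $n$. By the strong law of large numbers, $\overline Y_T=O_P(1)$ uniformly over such intervals, so we may take $w=O_P(1)$. It suffices to prove that, uniformly in $T$ and $a$,
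\begin{equation}\label{heavy}
\sum_{t\in T}\eps_td_t/\lambda_t=(1+w)\,O_P(b').
\end{equation}
The tail assumption implies
\begin{equation}\label{tr}
\E\,\eps_t^2\mathbf 1_{|\eps_t|\le y}\le Cy^{2-\gamma},\qquad\E\,|\eps_t|\mathbf 1_{|\eps_t|>y}\le Cy^{1-\gamma}.
\end{equation}
Truncating at $y$, and using the inequalities of Kolmogorov and Markov, we get
\begin{equation}\label{weak}
\prob\Big(\max_{l\le k}|\eps_{t-1}+\dots+\eps_{t-l}|>y\Big)\le Cky^{-\gamma}.
\end{equation}
Write $d_t=B_t+(a*\eps)_t$, with $B_t=w+(a*m)_t-m_t$. By (\ref{am}), the restriction of $B_t/\lambda_t$ to $T$ has total variation at most $C(1+w)$. Summation by parts and (\ref{weak}) show that $B$ contributes $(1+w)O_P(b)$ to (\ref{heavy}).

For the other part, choose $q\ge2$ such that $s:=1-1/q-1/\gamma>0$. Consider the random vectors
\[
Z_t=\big((\un^l*\eps)_t\big)_{l\le n},\qquad D_t=\eps_tZ_t/\lambda_t .
\]
By (\ref{mix}), it is enough to show that $\max_{k\le n}|\sum_{t\le k}D_t|_q=O_P(b')$. Grouping the coordinates into dyadic blocks gives
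\[
|Z_t|_q\le\sum_{i\ge0}2^{-is}M_i,\qquad M_i=2^{-i/\gamma}\max_{l<2^{i+1}}|\eps_{t-1}+\dots+\eps_{t-l}| .
\]
By (\ref{weak}), $\prob(|Z_t|_q>y)\le\sum_i\prob(M_i>cy2^{is/2})\le Cy^{-\gamma}$. As $\eps_t$ is independent of $Z_t$, it follows that $\prob(|D_t|_q>y)\le Cy^{-\gamma}\log(2+y)$. (The same logarithm governs sample autocovariances; see Davis and Resnick (1986).)

Split $D_t$ according to whether $|D_t|_q\le b'$ or not, and center both parts given $\F_{t-1}$. This gives martingale differences $D_t'$ and $D_t''$ with sum $D_t$, such that
\[
\sum_t\E|D_t'|_q^2\le Cn\,b'^{\,2-\gamma}\log n=Cb'^2,\qquad\sum_t\E|D_t''|_q\le Cn\,b'^{\,1-\gamma}\log n=Cb'.
\]
Martingale differences in $\ell^q$, $2\le q<\infty$, satisfy $\E|\sum_tD_t'|_q^2\le(q-1)\sum_t\E|D_t'|_q^2$ (see Pinelis (1994)). Doob's inequality for $D'$ and Markov's inequality for $D''$ now prove (\ref{heavy}).

\medskip
\noindent\textbf{(3.) One segment.} Take $w=1/n$ and $a_k=(1-1/n)b^{-1}(1-1/b)^{k-1}$, which is a point of $\Theta_G$. By (\ref{RN}) and (\ref{heavy}), it suffices to show that
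\[
\E N=2\sum_{t\le n}\lambda_t\,\E h(d_t/\lambda_t)\le Cb .
\]
We have $\widehat\lambda_t\ge cb^{-1}\sum_{k\le\min(t-1,b)}\min(Y_{t-k},1)$. By Hoeffding's inequality, for a small $c_1>0$, the event $\{\widehat\lambda_t<c_1\min(1,t/b)\}$ has probability at most $Ce^{-c\min(t,b)}$. On this event $h(d_t/\lambda_t)\le C\log n$, because $\widehat\lambda_t\ge1/n$. These events contribute $O(\log n)$ to $\E N$. On their complements,
\[
h(d_t/\lambda_t)\le C\min(d_t^2,|d_t|)+\log^+(b/t),
\]
and $\sum_t\log^+(b/t)\le b$.

Split $\eps_t=\eps_t'+\eps_t''$ by truncating at $b$ and centering both parts. By (\ref{tr}) and $|a|_2^2\le1/b$,
\[
\E\min(d_t^2,|d_t|)\le C\big(B_t^2+\E(a*\eps')_t^2+\E|(a*\eps'')_t|\big)\le C(B_t^2+b^{1-\gamma}).
\]
On $T_j^*$ we have $|B_t|\le C/n+C(1-1/b)^{t-t^*_{j-1}}$, so $\sum_tB_t^2\le Cb$. Since $nb^{1-\gamma}=b$, we conclude that $\E N\le Cb$. \fin

\end{document}
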